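\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Best}{\mathcal{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{The Price of the Forward Process in Discrete\\ Denoising Models of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With an unrestricted network, the best negative ELBO of a continuous time discrete denoising model is the data entropy, whichever rate matrix corrupts the data. We determine how much the rate matrix matters for networks of polynomial size, when the alphabet size $S$ is fixed and the dimension grows. For any two factorized finite state forward processes, we bound the best loss per dimension of one in terms of that of the other, by a formula involving a single symbol. The bound holds for all data. Assuming indistinguishability obfuscation and injective pseudorandom generators, it is exact and describes the closure of the set of attainable pairs of losses. In particular, the best perplexity bound with absorbing noise is never more than $e^{g_*}\approx 2.05$ times that with uniform noise, for an explicit integral $g_*$. Under the cryptographic assumption, this constant is sharp as $S\to\infty$, and each of the other five switches between absorbing, uniform and birth/death noise can cost a factor $\Omega(S/\log S)$. Under the same assumption, every ranking of finitely many pairwise non-proportional irreducible rate matrices occurs for some data.
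\end{abstract}

\section{Introduction}

A discrete denoising model corrupts each symbol of a datapoint with a Markov chain and trains a network to undo the corruption \cite{hoogeboom,austin}. In the continuous time framework of Campbell et al.\ \cite{campbell}, the chain is given by a rate matrix that the user is free to choose, and a single ELBO serves for every choice. They use a spatially biased matrix for images, compare uniform and birth/death matrices on music, and name the tuning of the corruption process as a route to better models.

The choice has a large effect in practice. Absorbing noise has given better likelihood bounds than uniform noise on text, and spatially biased noise has beaten both on images \cite{austin,lou}. None of this is visible at the optimum of the objective. The exact time reversal makes the ELBO tight, so every forward process attains the entropy of the data. A difference that survives unlimited data and perfect optimization must come from what the network is able to compute. Does such a difference disappear once the network is polynomially larger? Is some rate matrix always a safe choice? How much can a wrong choice cost?

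We answer these questions in the worst case over data, for a fixed alphabet and growing dimension. We first show how to convert a network for one forward process into a polynomially larger network for any other. The loss of the new network is bounded by an optimization problem over a single symbol. We then show, assuming indistinguishability obfuscation and injective pseudorandom generators, that there are data for which no network of polynomial size improves on this bound. Together these results describe all attainable pairs of losses (Theorem \ref{thm:main}). Finally, we evaluate the answer for the standard rate matrices. Moving from uniform to absorbing noise costs at most $g_*\approx0.718$ nats per symbol for every alphabet size $S$, with no assumption (Theorem \ref{thm:constant}). Under the cryptographic assumption, the opposite move can cost the full $\log S$ nats, and rate matrices can be ranked in any order.

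All proofs are deferred to the Appendix.

\section{Background on Continuous Time Denoising Models}\label{sec:background}

The data are $x_0\in\X^D$, where $|\X|=S\geq2$. A \emph{forward process} is a rate matrix $R$ on a finite set $\Y\supseteq\X$ such that the rows of $e^{tR}$ indexed by $\X$ converge to a common limit. The dimensions of $x_t$ evolve independently under $R$. A schedule $\beta(t)$ only rescales time, so we omit it. We write $W_t$ for the $\X\times\Y$ block of $e^{tR}$. For a second process $R'$ we write $W'_t$, and similarly for other quantities.

We use three examples. The \emph{absorbing} process keeps a symbol with probability $\alpha=e^{-t}$ and otherwise replaces it by an extra mask state. The \emph{uniform} process keeps it with probability $\alpha=e^{-t}$ and otherwise redraws it uniformly from $\X$. The \emph{birth/death} process on $\{1,\dots,S\}$ jumps to each adjacent state at rate one.

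A model specifies reverse rates $\hat R^\theta_t$ for changes of one dimension. Let $x^{\setminus d}$ be $x$ without dimension $d$, and let $x^{\setminus d}\circ z$ have $z$ inserted there. Given $x^{\setminus d}$, the rates in dimension $d$ form the array
\[
a^d_t(x^{\setminus d})(z,y)=\hat R_t^\theta(x^{\setminus d}\circ z,\,x^{\setminus d}\circ y),\qquad z\neq y .
\]
Put $\phi(u,v)=u\log(u/v)-u+v\geq0$, with $\phi(0,v)=v$. The negative ELBO is
\begin{equation}\label{eq:elbo}
\begin{split}
\Loss_R(\theta)&=\sum_{d=1}^D\int_0^\infty\E\,\ell_t\big(x_0^d,\,a_t^d(x_t^{\setminus d})\big)\,\rd t,\\
\ell_t(b,a)&=\sum_{y\neq z}\phi\big(W_t(b,y)R(y,z),\;W_t(b,z)a(z,y)\big).
\end{split}
\end{equation}
This is the objective of \cite[Proposition 2]{campbell} with its additive constant written out. We take the time horizon to be infinite, which removes the mismatch with the reference distribution.

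Equation \eqref{eq:elbo} is a sum of decision problems. In each, the network chooses an action $a$ from the other dimensions and is scored against one clean symbol. Let $I_t(\lambda)$ be the mutual information between a symbol $b\sim\lambda$ and its noisy version $y_t\sim W_t(b,\cdot)$. Throughout, $y_t$ depends on other variables only through $b$.

\begin{proposition}\label{prop:bayes}
For $t>0$ we have $\min_a\E_{b\sim\lambda}\,\ell_t(b,a)=h_t(\lambda)$, where $h_t(\lambda)=-\partial_tI_t(\lambda)$ is jointly continuous in $(t,\lambda)$. For a finite random variable $U$, the least expected loss of an action depending on $U$ is therefore
\[
h_t(b\mid U)=\E\,h_t\big(\mathrm{law}(b\mid U)\big).
\]
For fixed $t$, this is uniformly continuous in the law of $(b,U)$ under total variation, with a modulus that does not depend on the range of $U$.
\end{proposition}

The minimizing action is the reverse rate of \cite{campbell} for the denoiser proportional to $\lambda(b)W_t(b,x^d)$. Integrating in time gives
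\begin{equation}\label{eq:area}
\int_s^t h_r(b\mid U)\,\rd r=I(b;y_s\mid U)-I(b;y_t\mid U),\qquad 0\leq s\leq t\leq\infty .
\end{equation}

\section{The ELBO at Polynomial Size}

\subsection{Networks}

A \emph{network of size $s$} has, for each time $t$, a Boolean circuit with at most $s$ gates that maps $x\in\Y^D$ to labels $n^1,\dots,n^D\in\{1,\dots,s\}$. The reverse rates in dimension $d$ are an arbitrary function of $(t,d,x^d,n^d)$, which we call the \emph{readout}. All dependence on $t$ is measurable.

Since $S$ is fixed, polynomial size covers every architecture that performs polynomially many finite precision operations and reports its outputs with $O(\log D)$ bits. It does not matter whether those outputs are denoising probabilities, ratios or rates. Our lower bounds allow a different circuit at every time. The networks we construct use a bounded number of circuits.

For a family $p=(p_D)$ of data distributions on $\X^D$, define
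\[
\Best_R(p)=\inf_{(\theta_D)}\ \limsup_{D\to\infty}\ \frac{\Loss_R(\theta_D)}{D},
\]
where the infimum is over network families of size polynomial in $D$. The best perplexity bound available with $R$ is $\exp\Best_R(p)$. A network with constant labels shows, by \eqref{eq:area}, that $0\leq\Best_R(p)\leq\log S$.

\subsection{Converting a Network}

A \emph{channel} is a stochastic matrix with rows indexed by $\X$. We write $W\succeq V$ if $V=WK$ for a stochastic matrix $K$, so that the output of $W$ can be \emph{garbled} into an output of $V$ \cite{blackwell}. For two forward processes, let
\[
\sigma(t)=\max\{t'\geq0:\ W'_{t'}\succeq W_t\}.
\]
This is the largest noise level of $R'$ from which an input for the $R$ network at time $t$ can be simulated.

A \emph{chain} consists of a symbol $b$, finite random variables $U_0,\dots,U_K$, and times $t_1\geq\dots\geq t_K>0$. It describes a network that always knows the side information $U_0$ and learns $U_k$ once the noise has fallen to $t_k$. By \eqref{eq:area}, applied between consecutive times, the loss of this network is
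\begin{equation}\label{eq:J}
J_R(U;t)=\sum_{k=1}^K I(U_k;y_{t_k}\mid U_{<k})+H(b\mid U_{\leq K}).
\end{equation}
We use the same formula when some of the times are zero. Let $\mathcal C(R,R')\subseteq[0,\log S]^2$ be the closure of the set of pairs
\[
\big(J_R(U;t),\ J_{R'}(U;\sigma(t))\big)
\]
over all chains, where $\sigma$ is applied to each $t_k$. For example, let $b$ be uniform, $U_0$ constant and $U_1=b$. This gives
\begin{equation}\label{eq:simple}
\big(I_t(\mathrm{unif}),\ I'_{\sigma(t)}(\mathrm{unif})\big)\in\mathcal C(R,R').
\end{equation}

The predictions of an arbitrary network need not be calibrated, nor consistent across time. Even so, a chain can be extracted from them.

\begin{proposition}\label{prop:convert}
Fix $R$, $R'$ and $\eps>0$. There is a constant $C$ with the following property. For every $D$, every data distribution and every $R$ network $\theta$ of size $s$, there are a chain and an $R'$ network $\theta'$ of size at most $(2sD)^C$ such that
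\[
J_R(U;t)\leq\frac{\Loss_R(\theta)}{D}+\eps,\qquad \frac{\Loss_{R'}(\theta')}{D}\leq J_{R'}(U;\sigma(t)).
\]
\end{proposition}

\subsection{Data with Prescribed Losses}

The converted network only runs the old one on garbled inputs. One might expect a network designed for $R'$ to do much better. To rule this out, we build data that release each piece of side information exactly when garbling permits it. We use the following assumption, whose terms are defined in Appendix \ref{app:primer}.

\begin{assumption}\label{ass:crypto}
There exist an indistinguishability obfuscator for Boolean circuits and an injective length-doubling pseudorandom generator, both secure against circuits of polynomial size.
\end{assumption}

Obfuscators have been constructed from well-studied hardness assumptions \cite{jls}, and such generators follow from one-way permutations \cite{goldreich}. The basic component of our data is a \emph{lock}. It is a computational wiretap code in the sense of \cite{ikls}, and we obtain it by adapting the argument of \cite{ijlsz} from binary to general input alphabets. Below, $W(r)$ is the result of passing each symbol of $r$ independently through $W$.

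\begin{proposition}\label{prop:lock}
Suppose Assumption \ref{ass:crypto} holds and $W\not\succeq V$. There is a randomized encoder of polynomial size that maps a message in $\{0,1\}^\kappa$ to a string $r\in\X^{\mathrm{poly}(\kappa)}$ and a circuit $Q$, such that
\begin{enumerate}
\item[(i)] $Q(V(r))$ equals the message with probability $1-o(1)$;
\item[(ii)] the laws of $(W(r),Q)$ under any two messages are computationally indistinguishable.
\end{enumerate}
\end{proposition}

Each datapoint will carry freshly drawn locks, so there is no fixed secret that a network could store in its weights.

We can now realize a structure more general than a chain. A \emph{plan} consists of independent uniform bit strings $\omega_1,\dots,\omega_m$ of fixed lengths, a symbol $b=F(\omega_1,\dots,\omega_m)$, and a finite, possibly empty, set of channels $\mathcal V_j$ for each $j$. Define
\[
O_R(t)=\{j:\ W_t\succeq V\text{ for some }V\in\mathcal V_j\},\qquad
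J_R=\int_0^\infty h_t\big(b\mid\omega_{O_R(t)}\big)\,\rd t .
\]

\begin{proposition}\label{prop:realize}
Suppose Assumption \ref{ass:crypto} holds. For every plan, every finite list of forward processes and every $\eps>0$, there is a data family $p$, samplable by circuits of polynomial size, with $|\Best_R(p)-J_R|\leq\eps$ for each $R$ in the list.
\end{proposition}

\subsection{The Attainable Region}

Define the frontier and the \emph{price} of switching from $R$ to $R'$ by
\begin{align*}
\Phi_{R\to R'}(u)&=\max\{v':\ (u',v')\in\mathcal C(R,R'),\ u'\leq u\},\\
\Gamma(R\to R')&=\max\{v-u:\ (u,v)\in\mathcal C(R,R')\}.
\end{align*}
Both depend only on the two rate matrices.

\begin{theorem}\label{thm:main}
Let $R$ and $R'$ be any two forward processes for $\X$.
\begin{enumerate}
\item[(i)] Every data family satisfies $\Best_{R'}(p)\leq\Phi_{R\to R'}(\Best_R(p))\leq\Best_R(p)+\Gamma(R\to R')$.
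\item[(ii)] Under Assumption \ref{ass:crypto}, the closure of the set of pairs $(\Best_R(p),\Best_{R'}(p))$ is exactly
\[
\big\{(u,v)\in[0,\log S]^2:\ v\leq\Phi_{R\to R'}(u),\ \ u\leq\Phi_{R'\to R}(v)\big\}.
\]
The same holds if $p$ is required to be samplable by circuits of polynomial size.
\item[(iii)] Under Assumption \ref{ass:crypto}, for every $\eps>0$ there is such a samplable family with
\[
\Best_R(p)\leq\liminf_{D\to\infty}\frac{H(p_D)}{D}+\eps,\qquad
\Best_{R'}(p)\geq\Best_R(p)+\Gamma(R\to R')-\eps .
\]
\end{enumerate}
\end{theorem}

Part (iii) says that the worst case already arises for data that $R$ models to within $\eps$ nats per symbol of their entropy.

\section{Choice of Rate Matrix}

We now evaluate the price for the three standard processes. Table \ref{tab:price} collects the results.

\begin{table}[h]
\caption{The price $\Gamma$ in nats per symbol, for $S\geq3$ and an absolute constant $C$. The increase in the best loss at polynomial size never exceeds $\Gamma$. Under Assumption \ref{ass:crypto}, its supremum over data equals $\Gamma$.}
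\label{tab:price}
\centering\small
\medskip
\begin{tabular}{lccc}
\toprule
From $\backslash$ to & Absorbing & Uniform & Birth/death\\
\midrule
Absorbing & $0$ & $\log S$ & $\log S$\\
Uniform & $\leq g_*\approx0.718$ & $0$ & $\geq\log(S/\log S)-C$\\
Birth/death & $\geq\log(S/\log S)-C$ & $\geq\log(S/\log S)-C$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{From Uniform to Absorbing Noise}

Filling the masks with random symbols turns absorbing noise into uniform noise with the same $\alpha$. This discards only the knowledge of which symbols were replaced, which is at most $\log2$ nats per symbol. A chain with many stages can incur this loss repeatedly, so it is not evident that the total stays bounded as $S$ grows. It does, and the limit is slightly larger than $\log 2$.

\begin{theorem}\label{thm:constant}
Let
\[
g_*=\int_0^1\max_{0<\alpha<1}\ \alpha\log\Big(1+\frac{1-\alpha}{\alpha m}\Big)\rd m
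=\frac1e+\int_1^\infty\frac{1-e^{-u}}{(u-1)e^u+1}\,\rd u\approx0.718 .
\]
Then $\Gamma(\mathrm{uniform}\to\mathrm{absorbing})\leq g_*$ for every $S$, and this price tends to $g_*$ as $S\to\infty$. Hence every data family satisfies
\[
\Best_{\mathrm{absorbing}}(p)\leq\Best_{\mathrm{uniform}}(p)+g_* .
\]
Under Assumption \ref{ass:crypto}, no smaller constant works for all $S$.
\end{theorem}

\subsection{The Other Directions}

\begin{proposition}\label{prop:table}
For every irreducible rate matrix $R'$ on $\X$, $\Gamma(\mathrm{absorbing}\to R')=\log S$. The three remaining off-diagonal entries of Table \ref{tab:price} are at least $\log(S/\log S)-C$.
\end{proposition}

The first statement includes the Gaussian rate matrix used for images in \cite{campbell}. Under Assumption \ref{ass:crypto}, it gives data on which an absorbing model has perplexity bound close to $1$, while no $R'$ model of polynomial size does appreciably better than uniform guessing. The second shows, under the same assumption, that absorbing noise is not a safe choice either. On large alphabets it can lose almost everything that birth/death noise achieves.

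\subsection{Rankings}

\begin{proposition}\label{prop:rank}
Suppose Assumption \ref{ass:crypto} holds. Let $R_1,\dots,R_n$ be pairwise non-proportional irreducible rate matrices on $\X$, except that one of them may be the absorbing process. The closure of the set of vectors $(\Best_{R_i}(p))_{i\leq n}$ contains a neighborhood of a point with equal coordinates. In particular, every strict ordering of the $n$ losses occurs for some data family.
\end{proposition}

Under Assumption \ref{ass:crypto}, then, rescaling time is the only way to replace one irreducible rate matrix by another without hurting some data.

\section{Related Work}

Structured corruption kernels were introduced and compared in \cite{austin}, and carried to continuous time in \cite{campbell}. The advantage of absorbing noise is attributed in \cite{amin} to its known jump schedule. Its dependence on scale is measured in \cite{rutte}, leave-one-out denoisers for uniform noise are studied in \cite{gourevitch}, and the forward process is learned in \cite{bartosh}. The link between the optimal loss and the derivative of mutual information appears in \cite{jeon}. In coding theory it is the generalized area theorem \cite{measson}. Proposition \ref{prop:bayes} is a form of these known identities.

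Another line of work compares forward processes by the number of network evaluations needed for sampling, given an accurate denoiser \cite{dmitriev,chenwang}. In particular, \cite{chenwang} separates absorbing from uniform and Gaussian noise in that model. We ask instead how accurate a small denoiser can be.

Closest in spirit is \cite{ghio}, which uses methods of statistical physics to show that denoising can be hard in different regimes for flow-based and autoregressive samplers. Computational obstacles to Gaussian denoising are studied in \cite{montanari}, and hard subproblems in masked training in \cite{kim}. One-way functions are used in \cite{gupta} to show that posterior sampling with a diffusion model is intractable. These works exhibit particular hard problems. We know of no earlier matching upper and lower bounds on the ELBO across forward processes.

Our locks come from computational wiretap coding. That non-garbling is the right condition for such codes was shown in \cite{ikls}, using a strong form of obfuscation. For binary input channels, \cite{ijlsz} reduced the assumption to indistinguishability obfuscation and injective generators. The use of a list-decodable code and a generator to rewrite the obfuscated test in Appendix \ref{app:lock} is their idea.

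\section{Discussion}

We have shown that garbling bounds what a change of forward process can cost a network of polynomial size, and that under Assumption \ref{ass:crypto} this bound is the whole story for any two processes. The results have several limitations. The lower bounds are conditional, and the data that attain them are cryptographic, so they limit general guarantees without predicting behavior on text or images. The alphabet is fixed while the dimension grows, and the degree of the polynomial in Proposition \ref{prop:convert} depends on the two processes and on $\eps$. We study the ELBO, which need not track sample quality, and we do not address training. It would be interesting to extend the region to continuous state spaces, and to three or more processes at once.

\begin{thebibliography}{99}\small
\bibitem{hoogeboom} E.~Hoogeboom, D.~Nielsen, P.~Jaini, P.~Forr\'e and M.~Welling. Argmax flows and multinomial diffusion: learning categorical distributions. \emph{NeurIPS}, 2021.
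\bibitem{austin} J.~Austin, D.~Johnson, J.~Ho, D.~Tarlow and R.~van den Berg. Structured denoising diffusion models in discrete state-spaces. \emph{NeurIPS}, 2021.
\bibitem{campbell} A.~Campbell, J.~Benton, V.~De~Bortoli, T.~Rainforth, G.~Deligiannidis and A.~Doucet. A continuous time framework for discrete denoising models. \emph{NeurIPS}, 2022.
\bibitem{lou} A.~Lou, C.~Meng and S.~Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. \emph{ICML}, 2024.
\bibitem{blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 1953.
\bibitem{jls} A.~Jain, H.~Lin and A.~Sahai. Indistinguishability obfuscation from well-founded assumptions. \emph{STOC}, 2021.
\bibitem{goldreich} O.~Goldreich. \emph{Foundations of Cryptography, Volume 1}. Cambridge University Press, 2001.
\bibitem{ikls} Y.~Ishai, A.~Korb, P.~Lou and A.~Sahai. Beyond the Csisz\'ar--K\"orner bound: best-possible wiretap coding via obfuscation. \emph{CRYPTO}, 2022.
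\bibitem{ijlsz} Y.~Ishai, A.~Jain, P.~Lou, A.~Sahai and M.~Zhandry. Computational wiretap coding from indistinguishability obfuscation. \emph{CRYPTO}, 2023.
\bibitem{amin} A.~Amin, N.~Gruver and A.~G.~Wilson. Why masking diffusion works: condition on the jump schedule for improved discrete diffusion. \emph{NeurIPS}, 2025.
\bibitem{rutte} D.~von R\"utte et al. Scaling behavior of discrete diffusion language models. Preprint, 2025.
\bibitem{gourevitch} S.~Gourevitch, Y.~Janati, D.~Shariatian, U.~Simsekli, E.~Moulines, E.~P.~Xing and A.~Durmus. Uniform diffusion models revisited: leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765, 2026.
\bibitem{bartosh} G.~Bartosh, T.~Pandeva, S.~Karmalkar and J.~Zazo. Forward-learned discrete diffusion: learning how to noise to denoise faster. arXiv:2605.18204, 2026.
\bibitem{jeon} M.~Jeon, S.~Shin, D.~Jeon and A.~No. Information-theoretic discrete diffusion. \emph{NeurIPS}, 2025.
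\bibitem{measson} C.~M\'easson, A.~Montanari, T.~Richardson and R.~Urbanke. The generalized area theorem and some of its consequences. \emph{IEEE Transactions on Information Theory}, 2009.
\bibitem{dmitriev} D.~Dmitriev, Z.~Huang and Y.~Wei. Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008, 2026.
\bibitem{chenwang} S.~Chen and L.~Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
\bibitem{ghio} D.~Ghio, Y.~Dandi, F.~Krzakala and L.~Zdeborov\'a. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. \emph{PNAS}, 2024.
\bibitem{montanari} A.~Montanari and V.~Vu. Computational bottlenecks for denoising diffusions. Preprint, 2025.
\bibitem{kim} J.~Kim, K.~Shah, V.~Kontonis, S.~Kakade and S.~Chen. Train for the worst, plan for the best: understanding token ordering in masked diffusions. \emph{ICML}, 2025.
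\bibitem{gupta} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price and Z.~Xun. Diffusion posterior sampling is computationally intractable. \emph{ICML}, 2024.
\bibitem{stv} M.~Sudan, L.~Trevisan and S.~Vadhan. Pseudorandom generators without the XOR lemma. \emph{Journal of Computer and System Sciences}, 2001.
\bibitem{elgamal} A.~El~Gamal and Y.-H.~Kim. \emph{Network Information Theory}. Cambridge University Press, 2011.
\end{thebibliography}

\newpage
\appendix
\noindent{\huge\bfseries Appendix}
\bigskip

\noindent Section \ref{app:primer} collects the facts about channels, cryptography and codes that we use. Section \ref{app:proofs} contains the proofs, in the order in which the results were stated.

\section{Primer on Channels and Cryptographic Tools}\label{app:primer}

\paragraph{Channels.} The relation $\succeq$ is transitive. It is closed under limits, since stochastic matrices form a compact set. Garbling cannot increase mutual information or the total variation distance between two rows. We have $W_s\succeq W_t$ for $s\leq t$, and $W_0\succeq V$ for every $V$.

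For $t>0$, the support of $W_t(b,\cdot)$ is the set of states reachable from $b$, which does not depend on $t$. So $I_t(\mathrm{unif})$ is real analytic on $(0,\infty)$. It is also nonincreasing and runs from $\log S$ to $0$, and is therefore strictly decreasing. It follows that $W_s\succeq W_t$ if and only if $s\leq t$. If the rows of $V$ are not all equal, then $\{t:W_t\succeq V\}$ is a compact interval $[0,\tau_R(V)]$. If they are all equal, we call $V$ \emph{trivial} and put $\tau_R(V)=\infty$.

\paragraph{Indistinguishability.} Two sequences of random strings, indexed by $\kappa$, are \emph{computationally indistinguishable} if every circuit family of size polynomial in $\kappa$ has distinguishing advantage $\kappa^{-\omega(1)}$. This property is preserved by randomized maps of polynomial size. If such a map takes only polynomially many values, then its two output laws are $o(1)$ apart in total variation, because the optimal test is a table of polynomial size.

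\paragraph{Generators and obfuscators.} A length-doubling \emph{pseudorandom generator} is an efficient map $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ whose output on a uniform input is indistinguishable from uniform. It yields generators of any polynomial output length \cite{goldreich}. An \emph{indistinguishability obfuscator} $\mathcal O$ is an efficient randomized map on circuits such that $\mathcal O(Q)$ computes the same function as $Q$. Moreover, $\mathcal O(Q_0)$ and $\mathcal O(Q_1)$ are indistinguishable whenever $Q_0$ and $Q_1$ have the same polynomial size and compute the same function.

\paragraph{List decoding.} For each constant $\eta>0$ there is a code $B:\{0,1\}^\kappa\to\{\pm1\}^N$, with $\kappa\leq N\leq\mathrm{poly}(\kappa)$, that has an encoder and a list decoder of polynomial size. Given $w\in\{\pm1\}^N$, the decoder returns a list containing every $\xi$ with $\langle w,B(\xi)\rangle\geq\eta N$. A Reed--Solomon code concatenated with the Hadamard code has this property \cite{stv}.

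\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:bayes}}

\begin{proof}
Let $q=\lambda W_t$. The terms of $\E_\lambda\ell_t(b,a)$ involving $a(z,y)$ are $q(z)a(z,y)-q(y)R(y,z)\log a(z,y)$. They are minimized by $a_\lambda(z,y)=R(y,z)q(y)/q(z)$. If $q(z)=0$ then $q(y)R(y,z)=0$, and we set this entry to zero. The minimum is
\begin{equation}\label{eq:h}
\sum_{y\neq z}R(y,z)\Big[\sum_b\lambda(b)W_t(b,y)\log\frac{W_t(b,y)}{W_t(b,z)}-q(y)\log\frac{q(y)}{q(z)}\Big].
\end{equation}
By the forward equation,
\[
\partial_tH(\lambda W_t)=\sum_{y\neq z}R(y,z)\,q(y)\log\frac{q(y)}{q(z)}.
\]
Applying this to $\lambda$ and to each point mass shows that \eqref{eq:h} equals $\partial_tH(y_t\mid b)-\partial_tH(y_t)=-\partial_tI_t(\lambda)$. On a compact interval of positive times there is a $C$ with $q(y)\leq Cq(z)$ for all $\lambda$ whenever $R(y,z)>0$. Hence \eqref{eq:h} is jointly continuous.

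For the last claim, put $\lambda_\eta=(1-\eta)\lambda+\eta\,\mathrm{unif}$. Since $\ell_t\geq0$,
\[
\E_\lambda\ell_t(b,a_{\lambda_\eta})\leq\frac{h_t(\lambda_\eta)}{1-\eta},\qquad
\max_b\ell_t(b,a_{\lambda_\eta})\leq\frac{S\max h_t}{\eta}.
\]
Given $\eps$, choose $\eta$ so that the first bound is at most $h_t(\lambda)+\eps$ for all $\lambda$. Every law of $(b,U)$ then has an $\eps$-optimal rule with loss bounded by $S\max h_t/\eta$. Under a second law at total variation distance $\delta$, this rule costs at most $\delta S\max h_t/\eta$ more.
\end{proof}

For a network at time $t$, define
\[
A^d_t=\big(n^d(x_t^{\setminus d}\circ z)\big)_{z\in\Y}.
\]
This is a function of $x_t^{\setminus d}$ with at most $s^{|\Y|}$ values. Together with $d$, it determines the action $a^d_t$. So for a uniform index $d$ in any fixed set of dimensions,
\begin{equation}\label{eq:labels}
\E\,\ell_t\big(x_0^d,a_t^d(x_t^{\setminus d})\big)\geq h_t\big(x_0^d\mid d,A^d_t\big).
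\end{equation}

\subsection{Proof of Proposition \ref{prop:convert}}

\begin{proof}
Let $e(t)$ be the left side of \eqref{eq:labels} for $d$ uniform in $\{1,\dots,D\}$, so that $\int e=\Loss_R(\theta)/D$. Choose $0<\delta<T$ such that $I_T(\lambda)\leq\eps/3$ and $H(\lambda)-I_\delta(\lambda)\leq\eps/3$ for all $\lambda$. Take a grid $t_k=T-(k-1)\Delta$, $0\leq k\leq K$, with $t_K=\delta$. Make $\Delta\leq1$ so small that
\[
|h_r(\lambda)-h_t(\lambda)|\leq\frac{\eps}{3T}\qquad\text{for all }\lambda\text{ and all }r,t\in[\delta,T+1]\text{ with }|r-t|\leq2\Delta .
\]
These choices depend only on $R$ and $\eps$.

\paragraph{The chain.} For $1\leq k\leq K$, pick $r_k\in[t_k,t_{k-1}]$ with $\Delta\,e(r_k)\leq\int_{t_k}^{t_{k-1}}e$. Draw one forward path $(x_t)$ and an independent uniform $d$, and set
\[
b=x_0^d,\qquad U_0=d,\qquad U_k=A^d_{r_k}.
\]
For $1\leq k<K$ and $t\in(t_{k+1},t_k]$, equation \eqref{eq:labels} gives
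\[
h_t(b\mid U_{\leq k})\leq h_t(b\mid U_0,U_k)\leq e(r_k)+\frac{\eps}{3T}.
\]
So $[\delta,T]$ contributes at most $\int e+\eps/3$ to $J_R(U;t)$. By \eqref{eq:area}, each of $(0,\delta)$ and $(T,\infty)$ contributes at most $\eps/3$. This proves the first inequality.

\paragraph{The network.} The times $\sigma(t_1)\geq\dots\geq\sigma(t_K)$ cut $(0,\infty)$ into at most $K+1$ intervals. Consider the interval on which $k$ is the largest index with $t'\leq\sigma(t_k)$. If there is no such index, put $k=0$ and use constant labels.

On this interval, garble each dimension of the input first to $W'_{\sigma(t_k)}$ and then to $W_{t_k}$. Run the process $R$ forward from there to obtain $x_{r_k},\dots,x_{r_1}$. These have the same joint law with $x_0$ as in the chain. Evaluate the old circuits to find $(A^d_{r_1},\dots,A^d_{r_k})$, and use this tuple as the label of dimension $d$. It does not depend on dimension $d$ of the input. Let the readout be the optimal $R'$ action for the law of $b$ given $U_{\leq k}$.

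The expected loss per dimension at time $t'$ is $h'_{t'}(b\mid U_{\leq k})$, which integrates to $J_{R'}(U;\sigma(t))$. The randomness consists of finitely many maps between finite sets for each dimension. For each $t'$, fix them so that the loss is at most its mean. This can be done measurably, and it leaves one circuit per interval with time-dependent constants as inputs. That circuit makes at most $K|\Y|D$ calls to the old circuits, and it has at most $s^{K|\Y|}$ labels.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lock}}\label{app:lock}

\begin{proof}
Let $\mathcal A$ be the output alphabet of $V$. Let $b$ have a fixed law $\mu$ on $\X$ with positive dyadic probabilities, and let $y\sim W(b,\cdot)$. The garblings of $W$ with outputs in $\mathcal A$ form a compact convex set that does not contain $V$. By separation there are $\gamma\in(0,1)$ and a rational function table $u:\X\times\mathcal A\to[-1,1]$ with
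\[
\E_{b\sim\mu,\,a\sim V(b,\cdot)}\,u(b,a)\geq v+5\gamma,\qquad v=\E\max_{a\in\mathcal A}\E[u(b,a)\mid y].
\]

Let $\pi_y$ be the law of $b$ given $y$. For a large enough constant $m$, there are maps $g_y:\{\pm1\}^m\to\X$ whose output laws $\tilde\pi_y$ on uniform input satisfy $(1-\gamma)\tilde\pi_y\leq\pi_y$. Take the code $B$ of Section \ref{app:primer} with $\eta=\gamma2^{-m}$. Put $n=N^m$, and index positions by $i=(i_1,\dots,i_m)\in\{1,\dots,N\}^m$.

\paragraph{Construction.} Draw $r\sim\mu^{\otimes n}$ and fix a rational $\vartheta\in[v+4\gamma,\,v+4.5\gamma]$. Let $Q_0$ be the circuit that, on input $a\in\mathcal A^n$, returns the message if
\begin{equation}\label{eq:test}
\frac1n\sum_iu(r_i,a_i)\geq\vartheta
\end{equation}
and returns $\bot$ otherwise. Pad it, and the other circuits below, to a common polynomial size. Output $r$ and $Q=\mathcal O(Q_0)$. Hoeffding's inequality gives (i).

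\paragraph{Another way to generate $(r,W(r))$.} First draw the outputs $y_i$ independently from $\mu W$. With probability $1-\gamma$ let $g_i=g_{y_i}$. Otherwise let $g_i$ be a constant map, with value drawn from $(\pi_{y_i}-(1-\gamma)\tilde\pi_{y_i})/\gamma$. Next draw independent uniform $z_i\in\{\pm1\}^m$ and $\xi\in\{0,1\}^\kappa$, and set
\begin{equation}\label{eq:r}
r_i=g_i\big(z_i\odot(B(\xi)_{i_1},\dots,B(\xi)_{i_m})\big),
\end{equation}
where $\odot$ is the entrywise product. The arguments of the $g_i$ are independent and uniform, so $(r,y)$ has the law of $(r,W(r))$. Also $\xi$ is independent of $(y,g,z)$.

Put $v_i=\max_a\E_w\,u(g_i(w),a)$, with $w$ uniform in $\{\pm1\}^m$. Since $|u|\leq1$, we have $(1-\gamma)\E_{\tilde\pi_y}u(\cdot,a)\leq\E_{\pi_y}u(\cdot,a)+\gamma$. Hence $\E v_i\leq v+2\gamma$. Outside an event of probability $e^{-\Omega(n)}$,
\begin{equation}\label{eq:good}
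\frac1n\sum_iv_i\leq v+3\gamma .
\end{equation}

\paragraph{Every accepted input reveals $\xi$.} Assume \eqref{eq:good}, and let $a$ be any input satisfying \eqref{eq:test}. Expand
\[
u\big(g_i(z_i\odot w),a_i\big)=\sum_{J\subseteq\{1,\dots,m\}}f_i(J)\prod_{j\in J}w_j .
\]
The coefficients are determined by $(a,g,z)$ and satisfy $|f_i(J)|\leq1$ and $f_i(\emptyset)\leq v_i$. By \eqref{eq:test}, \eqref{eq:r} and \eqref{eq:good}, some nonempty $J$ has
\[
\frac1n\sum_if_i(J)\prod_{j\in J}B(\xi)_{i_j}\geq\eta .
\]
Choose $j\in J$. By averaging, the indices other than $i_j$ can be fixed so that
\[
\Big|\frac1N\sum_{i_j=1}^Nf_i(J)B(\xi)_{i_j}\Big|\geq\eta .
\]
Any $f\in[-1,1]$ equals $\E\,\mathrm{sign}(f-\zeta)$ for $\zeta$ uniform in $[-1,1]$. So for some threshold $\zeta$, the word $(\mathrm{sign}(f_i(J)-\zeta))_{i_j}$ or its negative has inner product at least $\eta N$ with $B(\xi)$.

There are polynomially many choices of $J$, $j$, the fixed indices, the thresholded word and the sign. Decoding all of them produces a list that contains $\xi$. This list is computed from $(a,g,z)$ by a circuit of polynomial size.

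\paragraph{Removing the message.} For $e\in\{0,1\}^{2\kappa}$, let $Q_e$ be the following circuit. On input $a$ it computes the list. If some $\xi'$ in the list has $G(\xi')=e$, it forms $r$ from \eqref{eq:r} with $\xi'$ in place of $\xi$, and acts as $Q_0$ would. Otherwise it returns $\bot$.

Since $G$ is injective, $Q_{G(\xi)}$ and $Q_0$ compute the same function whenever \eqref{eq:good} holds. So $(y,\mathcal O(Q_0))$ is indistinguishable from $(y,\mathcal O(Q_{G(\xi)}))$. The latter depends on $\xi$ only through $G(\xi)$, and $\xi$ is independent of $(y,g,z)$. We may therefore replace $G(\xi)$ by a uniform $e$. With probability at least $1-2^{-\kappa}$, $e$ lies outside the image of $G$, and then $Q_e$ always returns $\bot$. A second use of obfuscation replaces $Q_e$ by a fixed circuit with that behavior. The resulting law does not depend on the message, which proves (ii).
\end{proof}

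\subsection{Proof of Proposition \ref{prop:realize}}

\begin{proof}
Let the list be $R_1,\dots,R_n$, and let $\eta>0$ be a small constant. Put $\kappa=\lfloor D^c\rfloor$, with $c>0$ chosen below. Size polynomial in $D$ is then the same as size polynomial in $\kappa$.

\paragraph{The data.} Draw independent uniform keys $k_1,\dots,k_m\in\{0,1\}^\kappa$. For each $j$ and each $V\in\mathcal V_j$, proceed as follows. If $V$ is trivial, append $k_j$ to a \emph{public string}. Otherwise split $k_j$ into $n$ fresh uniform shares whose sum modulo two is $k_j$. Encode share $i$ with the lock for $V$ and $W$, where $W$ is the channel of $R_i$ at time $\tau_{R_i}(V)+\eta$. Append the circuit of each lock to the public string.

The \emph{header} of $x_0$ consists of the strings $r$ of all the locks, followed by the public string. Each bit of the latter is repeated $\kappa$ times, using two fixed symbols of $\X$. We choose $c$ so that the header has length $o(D)$.

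The remaining dimensions form the \emph{payload}. Expand each key $k_j$ with a pseudorandom generator into one string $\omega^d_j$ per payload dimension, and set $x_0^d=F(\omega_1^d,\dots,\omega^d_m)$.

Now fix $R=R_i$. Let $\tau_j=\max_{V\in\mathcal V_j}\tau_R(V)$, with $\tau_j=-\infty$ if $\mathcal V_j$ is empty. Thus $O_R(t)=\{j:t\leq\tau_j\}$.

\paragraph{Lower bound.} Fix a network family of polynomial size and a time $t>0$. Put $O=O^\eta(t)=\{j:t<\tau_j+\eta\}$. If $j\notin O$, then in every sharing of $k_j$, share $i$ lies in a lock whose channel $W$ satisfies $W\succeq W_t$. By Proposition \ref{prop:lock}, we may replace the messages of these locks by zeros, one at a time. The other shares are independent of $k_j$, so $k_j$ now enters only through its expansion. Replace that expansion by uniform bits.

Call the result the \emph{ideal experiment}. The clean payload and $x_t$ are jointly indistinguishable between the real and ideal experiments.

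Let $d$ be uniform in the payload. The triple $(x_0^d,d,A^d_t)$ is computed by a circuit of polynomial size and takes polynomially many values. So its real and ideal laws are $o(1)$ apart in total variation.

In the ideal experiment, the strings $\omega^d_j$ with $j\notin O$ are uniform and affect no other dimension. Hence $x_0^d$ is independent of $(d,A_t^d)$ given $\omega^d_O$. The string $\omega_O^d$ is pseudorandom and has constant length, so it is $o(1)$ from uniform. By \eqref{eq:labels} and Proposition \ref{prop:bayes},
\[
\liminf_{D\to\infty}\frac1D\sum_d\E\,\ell_t\big(x_0^d,a^d_t(x_t^{\setminus d})\big)\geq h_t\big(b\mid\omega_{O^\eta(t)}\big).
\]
Fatou's lemma now gives $\liminf\Loss_R/D\geq\int_0^\infty h_t(b\mid\omega_{O^\eta(t)})\,\rd t$.

The sets $O^\eta(t)$ and $O_R(t)$ differ only on at most $m$ intervals of length $\eta$. Both integrands are bounded by the integrable function $h_t(\mathrm{law}(b))$. So $\Best_R(p)\geq J_R-\eps$ for small $\eta$.

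\paragraph{Upper bound.} Choose $T$ with $I_T(\lambda)\leq\eps$ for all $\lambda$. Use constant labels in the header, and in all dimensions for $t>T$. With the optimal readout, these contribute at most $\eps+o(1)$ per dimension by \eqref{eq:area}.

The $\tau_j$ cut $(0,T]$ into intervals $(s,t]$ on which $O_R$ is constant. On such an interval, garble the header to $W_t$. The rows of $W_t$ are distinct, because $e^{tR}$ is invertible. So the $\kappa$ repetitions allow the whole public string to be recovered with probability $1-o(1)$.

For each $j\in O_R(t)$, choose $V\in\mathcal V_j$ with $W_t\succeq V$. If $V$ is trivial, read $k_j$ from the public string. Otherwise garble the $n$ corresponding strings $r$ to $V$, open the locks and add the shares. Expand the recovered keys, and label payload dimension $d$ by the resulting estimate of $\omega^d_{O_R(t)}$.

This label depends only on the header, and it is correct with probability $1-o(1)$. Its joint law with $x_0^d$ is the same at all times in the interval, and converges to that of $(\omega_{O_R(t)},b)$ uniformly in $d$. Use the optimal readout for the actual joint law. By \eqref{eq:area} and continuity of mutual information on a fixed finite range, the loss per dimension on the interval converges to its contribution to $J_R$. Fixing the randomness as in the proof of Proposition \ref{prop:convert} gives $\Best_R(p)\leq J_R+\eps$.
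\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of (i)]
Apply Proposition \ref{prop:convert} to a family of polynomial size with $\limsup\Loss_R/D\leq\Best_R(p)+\eps$. This gives $\Best_{R'}(p)\leq\Phi_{R\to R'}(\Best_R(p)+3\eps)$. Since $\mathcal C(R,R')$ is compact, $\Phi_{R\to R'}$ is right-continuous, and we may let $\eps\to0$. The second inequality is immediate from the definitions.
\end{proof}

\begin{proof}[Proof of (ii)]
The displayed region is closed, and by (i) it contains every attainable pair. Let $\mathcal K$ be the closure of the set of pairs $(J_R,J_{R'})$ over all plans. By Proposition \ref{prop:realize}, it suffices to show that $\mathcal K$ contains the region.

First, $\mathcal K$ is convex. Two plans can be combined using an extra bit, with a trivial channel, that selects which plan defines $b$. The new pair is the midpoint of the two old ones.

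Next, $\mathcal K\supseteq\mathcal C(R,R')$. By continuity of \eqref{eq:J}, it is enough to consider chains with dyadic conditional probabilities. Such a chain can be generated as
\[
U_k=F_k(U_{<k},\omega_k),\quad 0\leq k\leq K,\qquad b=F_{K+1}(U_{\leq K},\omega_{K+1}).
\]
Give $\omega_0$ a trivial channel, give $\omega_k$ the channel $W_{t_k}$ for $1\leq k\leq K$, and give $\omega_{K+1}$ none. Then $\omega_k$ is available for $t\leq t_k$ under $R$, and for $t'\leq\sigma(t_k)$ under $R'$. The law of $b$ given $\omega_{\leq k}$ equals its law given $U_{\leq k}$. So the plan has the same two losses as the chain. Chains with $K=0$ show that $\mathcal K$ contains the diagonal of $[0,\log S]^2$.

Finally, let $(u,v)$ lie in the region. By symmetry assume $u\leq v$. There is $(u',v')\in\mathcal C(R,R')$ with $u'\leq u\leq v\leq v'$. Then $(u,v)$ lies in the triangle with vertices $(u',u')$, $(u',v')$ and $(v',v')$, all of which belong to $\mathcal K$.
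\end{proof}

\begin{proof}[Proof of (iii)]
Take a chain with dyadic conditional probabilities whose losses satisfy $J_{R'}-J_R\geq\Gamma(R\to R')-\eps/3$. Form the plan above. We modify its data so that their entropy per dimension is close to $J_R$.

Fix a small $\rho>0$ and a large constant $L$, and cut the payload into blocks of length $L$. Put $c_k=I(U_k;y_{t_k}\mid U_{<k})$, and let $M_k$ be the largest power of two not exceeding $\exp(L(c_k-\rho)_+)$. For $1\leq k\leq K$, key $k$ now generates $M_k$ candidates per block for the $L$ strings $\omega_k^d$. A fresh uniform index selects the candidate that is used. The strings $\omega^d_{K+1}$ are drawn truly at random.

The lower bound in Proposition \ref{prop:realize} is unchanged. Once the expansion of a key is replaced by uniform bits, the selected strings are again independent and uniform. So $\Best_{R'}(p)\geq J_{R'}-\eps/3$ for small $\eta$.

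For the upper bound under $R$, suppose the network is at a time at most $t_k$ and has recovered keys $0,\dots,k$. To label dimension $d$, it recovers the indices $j=1,\dots,k$ of the block of $d$ in turn. For index $j$ it uses the other $L-1$ dimensions of the block, garbled to $W_{t_j}$.

All candidates for one block form a string of constant length, so at a cost $o(1)$ we may treat them as uniform. Given the values of $U_{<j}$ on the block, each false candidate then defines a word drawn from the product of the laws of $U_j$ given $U_{<j}$, independently of the observation. If $M_j=1$ there is nothing to decode. Otherwise $\log M_j\leq L(c_j-\rho)$.

Decode by joint typicality \cite[Section 3.2]{elgamal}. The true word is typical with probability tending to one as $L\to\infty$. For a sufficiently tight notion of typicality, each false word is typical with probability at most $e^{-(L-1)(c_j-\rho/2)}$. So for large $L$ and $D$, all indices are recovered with probability at least $1-\rho$.

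The resulting estimate of $U_{\leq k}$ at $d$ does not use dimension $d$ of the input. Taking it as the label, the earlier continuity argument gives $\Best_R(p)\leq J_R+\eps/3$ for small $\rho$. This proves the second inequality in (iii).

It remains to bound the entropy. Given the keys, the blocks are independent. The same decoder recovers all $K$ indices from a clean block with probability at least $1-\rho$. By Fano's inequality,
\begin{align*}
H(\text{block}\mid\text{keys})&=I(\text{indices};\text{block}\mid\text{keys})+H(\text{block}\mid\text{indices},\text{keys})\\
&\geq(1-\rho)\sum_k\log M_k-\log2+L\,H(b\mid U_{\leq K})-o(1).
\end{align*}
Comparing with \eqref{eq:J} gives $\liminf H(p_D)/D\geq J_R-\eps/3$ for small $\rho$ and large $L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:constant}}

\begin{proof}
Index both processes by the retention probability $\alpha$. In each, two distinct rows are at total variation distance $\alpha$. Filling masks at random garbles one into the other. So the absorbing channel with $\alpha'$ can be garbled into the uniform channel with $\alpha$ exactly when $\alpha'\geq\alpha$. Thus $\sigma(t)=t$, and a chain has levels $\alpha_1\leq\dots\leq\alpha_K$ common to both processes.

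\paragraph{Reduction to a scalar martingale.} Let $\lambda_k$ be the law of $b$ given $U_{\leq k}$. Let $\zeta$ be an independent uniform symbol, and put $Z_k=S\lambda_k(\zeta)$. This is a nonnegative martingale with mean one.

For a fixed law $\lambda$ and $Z=S\lambda(\zeta)$, the absorbing channel has mutual information $\alpha\log S-\alpha\E Z\log Z$. The uniform channel has mutual information $-\E(\alpha Z+1-\alpha)\log(\alpha Z+1-\alpha)$, plus a term depending only on $\alpha$ and $S$. Also $I(U_k;y_t\mid U_{<k})=\E[I_t(\lambda_{k-1})-I_t(\lambda_k)]$. The difference $\Delta=J_{\mathrm{absorbing}}-J_{\mathrm{uniform}}$ is therefore
\[
\Delta=\sum_{k=1}^K\E\big[f_{\alpha_k}(Z_k)-f_{\alpha_k}(Z_{k-1})\big],\qquad
f_\alpha(z)=\alpha z\log z-(\alpha z+1-\alpha)\log(\alpha z+1-\alpha).
\]
Put $C_k(z)=\E(Z_k-z)_+$ and
\[
w(\alpha,z)=f_\alpha''(z)=\frac1z\Big(\frac{z}{1-\alpha}+\frac1\alpha\Big)^{-1}.
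\]
Since the $Z_k$ have equal means, Taylor's formula around $z=1$ gives
\begin{equation}\label{eq:calls}
\Delta=\sum_{k=1}^K\int_0^\infty w(\alpha_k,z)\big[C_k(z)-C_{k-1}(z)\big]\rd z .
\end{equation}
Here $C_k(z)$ is nondecreasing in $k$ and nonincreasing in $z$, and $(1-z)_+\leq C_k(z)\leq1$. We will also use
\[
\Psi(\alpha,m)=\int_m^\infty w(\alpha,z)\,\rd z=\alpha\log\Big(1+\frac{1-\alpha}{\alpha m}\Big).
\]

\paragraph{Upper bound.} For $\beta\in(0,1)$, let $A_\beta(z)=\alpha_k$, where $k\geq1$ is the first index with $C_k(z)\geq\beta$. Take $k=K$ if there is none. Then $A_\beta$ is nondecreasing in $z$.

The difference $C_k(z)-C_{k-1}(z)$ is the length of the set of $\beta$ with $C_{k-1}(z)<\beta\leq C_k(z)$. For such $\beta$ we have $z>1-\beta$ and $A_\beta(z)=\alpha_k$. So \eqref{eq:calls} gives
\[
\Delta\leq\int_0^1\int_{1-\beta}^\infty w(A_\beta(z),z)\,\rd z\,\rd\beta .
\]
As a function of $\alpha$, $w(\alpha,z)$ increases up to $A^*(z)=1/(1+\sqrt z)$ and then decreases. The function $A^*$ is decreasing, whereas $A_\beta$ is nondecreasing. Hence for all $z$ and $z'$,
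\[
\min\{A_\beta(z),A^*(z)\}\leq\max\{A_\beta(z'),A^*(z')\}.
\]
Let $\bar\alpha_\beta$ be the supremum of the left side over $z$. It lies between $A_\beta(z)$ and $A^*(z)$ for every $z$, so $w(A_\beta(z),z)\leq w(\bar\alpha_\beta,z)$. Therefore
\[
\Delta\leq\int_0^1\Psi(\bar\alpha_\beta,1-\beta)\,\rd\beta\leq\int_0^1\max_\alpha\Psi(\alpha,m)\,\rd m=g_* .
\]

\paragraph{The maximizer.} Substituting $u=\log(1+(1-\alpha)/(\alpha m))$ gives $\Psi=u/(1+m(e^u-1))$. Its derivative in $u$ has the sign of $1-m((u-1)e^u+1)$. So at the maximum,
\[
m=\frac1{(u-1)e^u+1},\qquad\Psi=u-1+e^{-u},\qquad\alpha=1-\frac{1-e^{-u}}u .
\]
As $m$ falls from $1$ to $0$, $u$ rises from $1$ to $\infty$, and the maximizer $\alpha=\alpha(m)$ increases. Integration by parts gives the second formula for $g_*$.

\paragraph{Lower bound as $S\to\infty$.} Let $b$ be uniform and $\beta_k=k/K$. Let $U_K=b$, and generate $U_{K-1},\dots,U_0$ by adding successively more uniform noise, so that $U_k$ has retention probability $\beta_k$. Then $Z_k=1-\beta_k$ with probability $1-1/S$, and $Z_k=1-\beta_k+S\beta_k$ otherwise. So $C_k(z)\to\max\{1-z,\beta_k\}$ as $S\to\infty$.

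Choose $\alpha_k=\alpha(1-\beta_{k-1})$, which is nondecreasing in $k$. Fatou's lemma in \eqref{eq:calls} gives
\[
\liminf_{S\to\infty}\Delta\geq\sum_{k=1}^K\int_{\beta_{k-1}}^{\beta_k}\Psi(\alpha_k,1-\beta)\,\rd\beta
\geq\frac1K\sum_{k=1}^K\max_\alpha\Psi(\alpha,1-\beta_{k-1}).
\]
The right side is a lower Riemann sum of a monotone integrable function, and it tends to $g_*$ as $K\to\infty$. The last two claims of the theorem follow from Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:table}}

\begin{proof}
We use the pairs \eqref{eq:simple} throughout. If $R'$ is irreducible, then $W'_{t'}$ has positive entries for every $t'>0$. Each column of a garbling of it is then entirely positive or entirely zero. An absorbing channel does not have this property, so $\sigma(t)=0$. This gives the pair $(\alpha\log S,\log S)$, and we let $\alpha\to0$.

For the other entries, $C$ denotes absolute constants. Let $\xi_t$ be the random walk on $\mathbb Z$ that starts at zero and jumps each way at rate one. Its law is symmetric and unimodal, has variance $2t$, and has largest atom at most $C/\sqrt t$. The birth/death process started at $b$ is $b+\xi_t$, folded onto $\{1,\dots,S\}$ with period $2S$. Its stationary law is uniform, so its mutual information at a uniform input is $\log S-H(y_t\mid b)$.

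\paragraph{From birth/death.} Take $t=S^2/\log S$. By unimodality, each entry of $W_t$ is at most $C(1/\sqrt t+1/S)$. Hence $I_t(\mathrm{unif})\leq\frac12\log\log S+C$. By Chebyshev's inequality, rows $1$ and $S$ are at total variation distance at least
\[
1-\frac{16t}{(S-1)^2}\geq1-\frac{C}{\log S}.
\]
So an absorbing or uniform channel that can be garbled into $W_t$ has $\alpha\geq1-C/\log S$. Its mutual information is at least $\alpha\log S-\log2\geq\log S-C$.

\paragraph{From uniform to birth/death.} Take $\alpha=1/\log S$, so that the uniform channel has mutual information at most $1$. By unimodality, adjacent rows of the birth/death channel at time $t'$ are at distance at most $C/\sqrt{t'}$. Garbling it into the uniform channel therefore requires $t'\leq C\log^2S$. For such $t'$, the maximum entropy bound for integer variables gives
\[
H(y_{t'}\mid b)\leq H(\xi_{t'})\leq\tfrac12\log\big(2\pi e(2t'+\tfrac1{12})\big)\leq\log\log S+C .\qedhere
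\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:rank}}

\begin{proof}
For $\iota\in(0,\log S)$, let $t_i(\iota)$ be the time at which $R_i$ has mutual information $\iota$ at a uniform input. Let $V_i(\iota)$ be its channel at that time. Both are continuous in $\iota$. We first show that $V_i(\iota)\not\succeq V_j(\iota)$ for all $i\neq j$ when $\iota$ is close to $\log S$.

Suppose $V_j(\iota)=V_i(\iota)K$. Equality holds in the data processing inequality, so the two outputs give the same posterior for $b$ almost surely. It follows that $V_i(\iota)=V_j(\iota)K'$ for some stochastic $K'$. An absorbing channel has $S+1$ distinct posteriors, while a channel with outputs in $\X$ has at most $S$. So neither process is absorbing.

Both channels are then invertible, so $KK'=\mathrm{Id}$ and $K$ is a permutation matrix. Both channels tend to the identity as $\iota\to\log S$, which forces $K=\mathrm{Id}$. Taking matrix logarithms near the identity gives $t_i(\iota)R_i=t_j(\iota)R_j$. This contradicts non-proportionality.

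Fix such an $\iota$. Since $\succeq$ is closed, $V_i(\iota_i)\not\succeq V_j(\iota_j)$ for all $i\neq j$ and all $(\iota_1,\dots,\iota_n)$ in a neighborhood of $(\iota,\dots,\iota)$. Consider the plan with one string $\omega_1$, a symbol $b=F(\omega_1)$ whose law is arbitrarily close to uniform, and $\mathcal V_1=\{V_1(\iota_1),\dots,V_n(\iota_n)\}$.

By transitivity, the string is available under $R_i$ exactly for $t\leq t_i(\iota_i)$. By \eqref{eq:area}, $J_{R_i}=I(b;y_{t_i(\iota_i)})$, which is arbitrarily close to $\iota_i$. Proposition \ref{prop:realize} completes the proof.
\end{proof}

\end{document}
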